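# Polylogarithmic Solution Paths over the Growing Spectrahedron under a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the solution path of a smooth, analytic convex function over the positive semidefinite matrices of trace at most $t$. Assume that along the path the dual slack matrix has at most $k$ eigenvalues below $\delta$. For fixed $k$ and $\delta$ we show that an $\varepsilon$-approximate path needs only $(\log\frac1\varepsilon)^{O(k^2)}$ polynomial pieces, whatever the size of the matrix. A randomized algorithm computes such a path with a number of arithmetic operations that is near linear in the cost of a gradient-vector product and polylogarithmic in $1/\varepsilon$. The rank may change along the path, and solutions need not be unique or strictly complementary.

For nuclear norm regularized matrix completion, the assumptions hold for all data and observation patterns as long as the penalty is at least a $1/\rho$ fraction of the Frobenius norm of the observations. For every fixed $\rho\ge5$ we prove that the worst-case size of a piecewise polynomial $\varepsilon$-approximate path is $(\log\frac1\varepsilon)^{\Theta(\rho^4)}$.

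## 1 Introduction

We show that, under a spectral gap condition, the entire solution path of a trace constrained semidefinite problem can be computed to high accuracy in near linear time. The algorithm solves the problem at a few parameter values in an interval, interpolates, and tests the duality gap on the whole interval. If the test fails, it halves the interval. The main work is to show that this rarely happens.

Let the objective be convex, smooth and analytic, and let the dual slack matrix have at most $k$ eigenvalues below $\delta$ along the path (Definition 1). For fixed $k$ and $\delta$, the algorithm returns
$$\left(\log\tfrac1\varepsilon\right)^{O(k^2)}\ \text{ pieces in time }\ \tilde O(N)\cdot\left(\log\tfrac1\varepsilon\right)^{O(k^2)}$$
(Theorem 4). Here $N$ is the cost of a gradient-vector product, and $\tilde O$ hides polylogarithmic factors in $N$. Nothing is assumed about the $k$ small eigenvalues, so the exact path may have kinks. The exponent $k^2$ is optimal up to a constant factor, already for matrix completion (Theorem 5).

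**Motivation.** Given the entries of a matrix $Y$ on an index set $\Omega$, nuclear norm regularized matrix completion [15] solves
$$\min_X\ \tfrac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2+\lambda\|X\|_*. \tag{1}$$
To choose $\lambda$, one wants the solutions for a whole range of penalties. Giesen, Jaggi and Laue [8] viewed this as optimization over a growing spectrahedron. They covered the range by $O(1/\varepsilon)$ constant solutions, computed in time $\tilde O(N/\varepsilon^{2.5})$, with constants that depend on the objective and the range. Their bounds scale well with the matrix, but each further digit of accuracy multiplies the cost. Interior point methods make digits cheap, but scale poorly with the matrix and treat one parameter at a time.

We ask whether both advantages can be had for the whole path. Constant pieces cannot achieve this, since minimizing $-x$ over $[0,t]$ for $t\in[0,1]$ already needs $1/\varepsilon$ of them. Polynomial pieces can. For Problem (1), our assumptions hold automatically on the range $\lambda\ge\|Y_\Omega\|_{Fro}/\rho$, and for fixed $\rho\geq 5$ the worst-case path size is $(\log\frac1\varepsilon)^{\Theta(\rho^4)}$. The lower bound also shows that no polylogarithmic bound holds without some restriction of this kind.

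**Related Work.** The bound of [8] needs neither analyticity nor a gap. For penalized formulations, $O(1/\sqrt\varepsilon)$ pieces suffice [9,13,14], and this is tight for constant pieces [9]. Dong, Grigas and Gupta [5] expand the path in basis functions. They obtain polylogarithmic bounds for smooth, strongly convex problems whose path is analytic, which excludes the kinks caused by rank changes. We know of no earlier bound for semidefinite paths that is both dimension-free and polylogarithmic in $1/\varepsilon$.

For a fixed parameter, variants of Hazan's algorithm [12] converge linearly under strong convexity [1], or under quadratic growth and strict complementarity [4]. Garber [7] removes strict complementarity. Eigenvalue gaps of the optimal gradient are used in [6]. Our solver in Section 3 is a fully corrective form of the spectral Frank-Wolfe method [4]. We include its analysis because we need a rate that depends on no growth constant.

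The path bound combines a Lyapunov–Schmidt reduction with quantifier elimination [2]. Cutting an algebraic curve at the zeros of a high derivative goes back to Yomdin and Gromov, and to Bombieri and Pila [3]. Logarithmic covers of semialgebraic curves are due to Yomdin [17]. Our lower bound multiplies oscillations across separated scales, as does the exponential Lasso path of [13].

**Notation.** We write $A\bullet B=\mathrm{Tr}(A^TB)$. The Frobenius or Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. The set $\mathcal S_t$ consists of the real symmetric $n\times n$ matrices $X\succeq0$ with $\mathrm{Tr}X\le t$. Logarithms have base 2. Running times count arithmetic operations on real numbers. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Convex optimization with a spectral gap

We consider the problems
$$\min_{X\in\mathcal S_t}f(X),\qquad t\in J=[t_{\min},t_{\max}]\subseteq[0,1]. \tag{2}$$
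For a symmetric matrix $G$, let $\nu(G)=\max\{0,-\lambda_{\min}(G)\}$. We call $G+\nu(G)I\succeq0$ the *slack matrix* of $G$. The duality gap
$$g_t(X)=\max_{Z\in\mathcal S_t}\nabla f(X)\bullet(X-Z)=\nabla f(X)\bullet X+t\,\nu(\nabla f(X))$$
bounds the primal error of $X\in\mathcal S_t$, and it vanishes at optimal solutions.

**Definition 1.** *Let $k\ge1$ be an integer and $0<\delta\le\frac12$. The function $f$ is* $(k,\delta)$-regular *on $J$ if the following hold.*

1. *It is convex on the symmetric matrices, its gradient is 1-Lipschitz in the Frobenius norm, and $\|\nabla f(0)\|\le1$.*
2. *It extends holomorphically, with 1-Lipschitz gradient, to the complex symmetric matrices at Frobenius distance less than $\delta$ from $\mathcal S_1$.*
3. *For every $t\in J$ and every optimal $X$, the slack matrix of $\nabla f(X)$ has at most $k$ eigenvalues smaller than $\delta$.*

The constants 1 fix the scale of $f$ and $t$. For quadratic functions, the second condition follows from the first. We may assume $k\le n$.

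We access $f$ as follows. If $X=UAU^T$ with $U\in\mathbb R^{n\times r}$, then $f(X)$ and a product $\nabla f(X)w$ can be computed in time $Nr^{O(1)}$, where $N\ge n$.

From now on $f$ is $(k,\delta)$-regular. On $\mathcal S_1$ we have $\|\nabla f\|\le2$. Hence, for $X,X'\in\mathcal S_t$ and $t\le t'$,
$$|g_t(X)-g_t(X')|\le4\|X-X'\|_*,\qquad g_{t'}(X)\le g_t(X)+2(t'-t). \tag{3}$$
The second bound is the stability estimate of [8]. We also use the standard inequality for smooth convex functions,
$$f(X)\ge f(Z)+\nabla f(Z)\bullet(X-Z)+\tfrac12|\nabla f(X)-\nabla f(Z)|^2. \tag{4}$$

**Lemma 1.** *All optimal solutions $X^*$ at $t\in J$ have the same gradient $G(t)$. Let $\nu(t)=\nu(G(t))$, and let $S(t)$ be the slack matrix of $G(t)$. Then:*

*(a) $|\nabla f(X)-G(t)|^2\le2(f(X)-f(X^*))$ for all $X\in\mathcal S_t$.*

*(b) $S(t)X^*=0$ and $\nu(t)(t-\mathrm{Tr}X^*)=0$. In particular, $X^*$ has rank at most $k$.*

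*(c) $|G(t)-G(t')|\le|t-t'|$.*

*(d) If $\|G-G(t)\|\le\delta/4$, then the slack matrix of $G$ has at most $k$ eigenvalues below $\delta/2$.*

*Proof.* Inequality (4) with $Z=X^*$ gives (a) and the uniqueness of the gradient. The gap at $X^*$ equals $S(t)\bullet X^*+\nu(t)(t-\mathrm{Tr}X^*)$. Both terms are nonnegative, which gives (b). Part (d) is Weyl's inequality, since the two slack matrices differ by at most $\delta/2$.

For (c), let $X,X'$ be optimal at $t<t'$, with gradients $G,G'$. The feasible sets are multiples of each other, so optimality gives $G\bullet(X-\frac t{t'}X')\le0\le G'\bullet(X-\frac t{t'}X')$. Together with (4), this yields
$$|G-G'|^2\le(G-G')\bullet(X-X')\le\left(\tfrac t{t'}-1\right)(G-G')\bullet X'\le(t'-t)\,|G-G'|.\qquad\square$$

The next lemma is the usual analysis of subspace iteration, see [11].

**Lemma 2.** *Let $\|G-G(t)\|\le\delta/4$, let $\Gamma$ be a standard Gaussian $n\times k$ matrix, and let $0<\xi,\beta<\frac12$. For a suitable $q=O(\delta^{-1}\log\frac n{\xi\beta})$, the following holds with probability at least $1-\beta$. Every unit vector spanned by eigenvectors of the slack matrix of $G$ with eigenvalues at most $\delta/4$ is within distance $\xi$ of the column space of $(4I-G)^q\Gamma$.*

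*Proof.* In an eigenbasis, write $4I-G=\mathrm{diag}(T_1,T_2)\succ0$, where $T_1$ holds the $k$ largest eigenvalues. Split $\Gamma$ into $\Gamma_1,\Gamma_2$ accordingly. By Lemma 1(d), the vector in question has the form $(a,0)$. The column space contains $(a,\,T_2^q\Gamma_2\Gamma_1^{-1}T_1^{-q}a)$. Again by Lemma 1(d), the second component has norm at most $(1-\delta/28)^q\|\Gamma_2\|\|\Gamma_1^{-1}\|$. With probability at least $1-\beta$, the product of the two norms is $(n/\beta)^{O(1)}$. □

## 3 A single solution to high accuracy

Algorithm 1 starts with Hazan's algorithm and then optimizes over a slowly growing subspace.

---
**Algorithm 1** SubspaceSDP

**Input:** $f$, $k$, $\delta$, $t\in J$, accuracy $\tau\le\delta^2/32$
**Output:** $X\in\mathcal S_t$ with primal error at most $\tau$

1. Compute $X_0$ with primal error at most $\delta^2/32$ by Hazan's algorithm. Let $V_0$ be its range, and let $\xi=\delta\tau/240$.
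2. For $j=0,1,\dots,\lceil24\delta^{-1}\log(1/\tau)\rceil$:
   - Let $V_{j+1}$ be the sum of $V_j$ and the column space from Lemma 2 for $G=\nabla f(X_j)$.
   - Let $X_{j+1}$ minimize $f$, up to error $\xi$, over the matrices in $\mathcal S_t$ with range in $V_{j+1}$.
3. Return the last iterate.
---

**Theorem 1.** *With probability at least $1-\beta$, Algorithm 1 returns a solution with primal error at most $\tau$. The solution has rank $O(\delta^{-2}+k\delta^{-1}\log\frac1\tau)$, and the running time is $N(k\delta^{-1}\log\frac n{\beta\tau})^{O(1)}$.*

*Proof.* By [8, Theorem 1], Step 1 needs $O(\delta^{-2})$ rank-one steps, each with an eigenvector computation of accuracy $\delta^{O(1)}$. The restricted problems are solved by the ellipsoid method [10]. This gives the bounds on rank and time.

Suppose that $X_j$ has primal error $h_j\le\delta^2/32$. By Lemma 1(a), the matrix $G=\nabla f(X_j)$ satisfies the hypothesis of Lemma 2. Let $S$ be its slack matrix, and let $\Pi$ be the spectral projector of $S$ for the eigenvalues at most $\delta/4$. Take an optimal $X^*$ and put $\mu=\mathrm{Tr}((I-\Pi)X^*)$. Define
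$$X'=\Pi X^*\Pi+\mu vv^T\in\mathcal S_t,\qquad\Delta=X'-X^*.$$
Here $v$ is a unit vector in the kernel of $S$ if $\nu(G)>0$, and $v=0$ otherwise. In both cases $\nu(G)\mathrm{Tr}\Delta=0$. The off-diagonal block of $X^*\succeq0$ has squared norm at most $\mu(1-\mu)$. Therefore
$$|\Delta|^2\le2\mu^2+2\mu(1-\mu)=2\mu,\qquad G\bullet\Delta=S\bullet\Delta\le-\tfrac\delta4\mu\le-\tfrac\delta8|\Delta|^2.$$

Let $\alpha=\delta/12$, $Z=X_j+\alpha(X^*-X_j)$, and $d=f(X_j)-f(Z)$. Convexity gives $d\ge\alpha h_j$. It also gives $\nabla f(Z)\bullet(X_j-Z)\ge0$, because $X_j-Z$ is a positive multiple of $Z-X^*$. So (4) implies $|\nabla f(Z)-G|^2\le2d$. By smoothness,
$$\begin{aligned}f(Z+\alpha\Delta)&\le f(X_j)-d+\alpha\,G\bullet\Delta+\alpha\sqrt{2d}\,|\Delta|+\tfrac12\alpha^2|\Delta|^2\\&\le f(X_j)-\tfrac d2+\alpha\left(\tfrac32\alpha-\tfrac\delta8\right)|\Delta|^2\ \le\ f(X_j)-\tfrac\delta{24}h_j.\end{aligned}$$
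Now $Z+\alpha\Delta=(1-\alpha)X_j+\alpha X'$. By Lemma 2, compressing $X'$ to $V_{j+1}$ changes it by at most $2\xi$ in nuclear norm. This preserves feasibility and changes $f$ by at most $4\xi$. Hence $h_{j+1}\le(1-\delta/24)h_j+5\xi$. This recursion keeps $h_j\le\delta^2/32$, and its fixed point is $\tau/2$. A union bound over the randomized steps completes the proof. □

## 4 Polynomial paths over the growing spectrahedron

**Definition 2.** *A* polynomial $\varepsilon$-path *is a partition of $J$ into intervals, with a matrix polynomial $\tilde X(t)$ on each, such that $\tilde X(t)\in\mathcal S_t$ and $g_t(\tilde X(t))\le\varepsilon$ for all $t\in J$. Its* size *is the sum of $1+\deg\tilde X$ over the pieces.*

Until Theorem 4 we work under the following normalization, in which $C$ is a sufficiently large absolute constant.

**(N)** We have $\varepsilon=2^{-\ell}$ for an integer $\ell\ge k$ with $(\ell/\delta)^{Ck^2}\le1/\varepsilon$. Moreover, $t_{\min}\ge\varepsilon$, $f(0)=0$, and $f$ is $\varepsilon$-strongly convex.

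The optimal solution $X(t)$ is then unique, and every quantity $(\ell/\delta)^{O(k^2)}$ below is at most $1/\varepsilon$.

The path $X(t)$ need not be analytic. The key lemma says that it lies on a few analytic surfaces of dimension $O(k^2)$. Their number and their radius of analyticity depend neither on $n$ nor on $\varepsilon$.

**Lemma 3.** *There are a radius $r=\delta^{O(1)}$ and $\delta^{-O(k^2)}$ holomorphic maps $\Phi$, called* charts, *with the following properties.*

*(a) Each chart is defined on a complex ball of radius $r$ with real center, in the space of pairs $\theta=(A,\nu)$ of a symmetric $k\times k$ matrix and a scalar. Its values are symmetric, have rank at most $k$, and lie within $\delta/2$ of one optimal solution.*

*(b) For real $\theta$ the matrix $\Phi(\theta)$ is real, and it is positive semidefinite if $A\succeq0$.*

*(c) Let $\Theta$ be the set of real $\theta$ with $A\succeq0$ within distance $r/2$ of the center. Every $X(t)$ equals $\Phi(\theta)$ for some chart and some $\theta\in\Theta$.*

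*Proof.* We first build a chart at a given $t_0\in J$. Use block notation with respect to the span of $k$ lowest eigenvectors of $S(t_0)$ and its orthogonal complement. By Lemma 1(b), $X(t_0)=\mathrm{diag}(A_0,0)$. The matrix $S(t_0)$ is block diagonal, with second block $T\succeq\delta I$. Let $\theta_0=(A_0,\nu(t_0))$. For $W\in\mathbb C^{(n-k)\times k}$, define
$$X(A,W)=\begin{pmatrix}A&AW^T\\WA&WAW^T\end{pmatrix},\qquad S=\nabla f(X(A,W))+\nu I,\qquad F(W,\theta)=S_{21}+S_{22}W.$$
If $|W|,|\theta-\theta_0|\le\delta/10$, then $|X(A,W)-X(t_0)|\le\delta/2$. On this domain $F$ is holomorphic and $|F|\le1$. Also $F(0,\theta_0)=0$.

The derivative of $F$ with respect to $W$ at $(0,\theta_0)$ is
$$\mathcal L(W)=TW+H(B)_{21},\qquad B=\begin{pmatrix}0&A_0W^T\\WA_0&0\end{pmatrix},$$
where $H$ is the Hessian of $f$ at $X(t_0)$. For real $W$, convexity and $0\preceq A_0\preceq I$ give
$$\mathcal L(W)\bullet WA_0=\mathrm{Tr}(A_0W^TTW)+\tfrac12B\bullet H(B)\ge\delta|WA_0|^2.$$
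Thus $|WA_0|\le|\mathcal L(W)|/\delta$. Since $|H(B)_{21}|\le|WA_0|$, we get
$$\delta|W|\le|TW|\le|\mathcal L(W)|+|WA_0|\le2|\mathcal L(W)|/\delta.$$
So $\|\mathcal L^{-1}\|\le2/\delta^2$, even if $A_0$ is singular. The same bound holds for the complexification.

By Cauchy's estimates, on the domain of half the radius the first derivatives of $F$ are $O(\delta^{-1})$ and the second derivatives are $O(\delta^{-2})$. Put $r_1=c_1\delta^4$ and $r=c_2\delta^7$, with small absolute constants $c_2\ll c_1$. For $|\theta-\theta_0|\le r$, the map $W\mapsto W-\mathcal L^{-1}F(W,\theta)$ is $\frac12$-Lipschitz on the ball $|W|\le r_1$ and moves $0$ by at most $r_1/2$. Hence $F(\cdot,\theta)$ has a unique zero $W(\theta)$ in this ball. As a uniform limit of the iterates, $W(\theta)$ is holomorphic, and it is real for real $\theta$. The chart $\Phi(\theta)=X(A,W(\theta))$ satisfies (a) and (b).

We claim that this chart covers every $t$ with
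$$|t-t_0|\le r/4\quad\text{and}\quad|X(t)-X(t_0)|\le r/4. \tag{5}$$
By Lemma 1(c), the pair $\theta=(X(t)_{11},\nu(t))$ lies in $\Theta$, and we have $S(t)_{22}\succeq\frac\delta2I$ and $|S(t)_{21}|\le r/4$. So $W=-S(t)_{22}^{-1}S(t)_{21}$ satisfies $|W|\le r_1$. The second block row of $S(t)X(t)=0$ says that $X(t)=X(X(t)_{11},W)$. Then $F(W,\theta)=0$, and so $X(t)=\Phi(\theta)$.

It remains to count the charts. Cut $J$ into windows of length at most $w=r\delta/64$. In a window, fix $t_1$ and let $\Pi$ project onto $k$ lowest eigenvectors of $S(t_1)$. For every $t$ in the window,
$$\delta|(I-\Pi)X(t)|\le|S(t_1)X(t)|=|(S(t_1)-S(t))X(t)|\le2w.$$
Hence $X(t)$ is within $r/16$ of $\Pi X(t)\Pi$. The latter matrices lie in a unit ball of dimension at most $k^2$, which is covered by $r^{-O(k^2)}$ sets of diameter $r/8$. This divides $J$ into $\delta^{-O(k^2)}$ classes in which any two parameters satisfy (5). One chart per class suffices. □

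We now fix the degree $p=21\ell$.

**Theorem 2.** *Under (N), there is a piecewise polynomial function of degree at most $p$, with $(\ell/\delta)^{O(k^2)}$ pieces, that is within Frobenius distance $\varepsilon^7$ of $X(t)$ for all $t\in J$.*

*Proof.* Let $\xi=\varepsilon^{20}$ and $\zeta=\varepsilon^{10}$.

*Step 1: few coordinates.* For a holomorphic map $\varphi$ on the ball of a chart, let $[\varphi]$ be its Taylor polynomial of degree $p$ at the center. If $|\varphi|\le1/\varepsilon$, then Cauchy's estimate along lines gives $|\varphi-[\varphi]|\le2^{-p}/\varepsilon=\xi$ on $\Theta$. This applies to $\Phi$, to $\mathrm{Tr}\,\Phi$, and to $f(\Phi)+\zeta B\bullet\Phi$ for $|B|\le1$, since Lemma 3(a) bounds all three by $O(k)$.

Let $\mathcal B$ be an orthonormal basis of the span of the coefficients of all the polynomials $[\Phi]$. It has $(\ell/\delta)^{O(k^2)}$ elements, and every $X(t)$ is within $\xi$ of its span.

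*Step 2: coordinates from optimal values.* For $B\in\mathcal B\cup\{0\}$ and $t\in J$, define
$$v_B(t)=\min\big\{[f(\Phi)+\zeta B\bullet\Phi](\theta)\ :\ \Phi\text{ a chart},\ \theta\in\Theta,\ [\mathrm{Tr}\,\Phi](\theta)\le t+\xi\big\}.$$
By Lemma 3(c), $v_B(t)\le f(X(t))+\zeta B\bullet X(t)+\xi$. Conversely, any feasible $\theta$ gives a matrix $X=\Phi(\theta)\succeq0$ with $\mathrm{Tr}X\le t+2\xi$. By Lemma 1(b),
$$G(t)\bullet(X-X(t))=S(t)\bullet X-\nu(t)(\mathrm{Tr}X-t)\ge-4\xi.$$
Strong convexity then gives $f(X)\ge f(X(t))-4\xi+\frac\varepsilon2|X-X(t)|^2$. It follows that
$$|v_B(t)-f(X(t))-\zeta B\bullet X(t)|\le5\xi+\frac{\zeta^2}{2\varepsilon}. \tag{6}$$
In particular, $|v_B|\le3$ on $J$.

*Step 3: the functions $v_B$ are algebraic of low degree.* We use the following case of [2, Theorem 14.16]. Suppose that a subset of the plane is defined by one existential block of $m$ variables and $O(1)$ polynomial inequalities of degree $O(p)$. Then it has a quantifier-free description by $p^{O(m)}$ polynomials of degree $p^{O(m)}$.

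Write $A=UU^T$ with $U\in\mathbb R^{k\times k}$. Over $J$, the epigraph of $v_B$ is then a union of such sets, one per chart, with $m=k^2+1$. Its boundary therefore lies on a curve $Q(t,s)=0$, where $Q\ne0$ is square-free of degree $d=(\ell/\delta)^{O(k^2)}$.

Cut $J$ at the $O(d^2)$ zeros of the leading coefficient and of the discriminant of $Q$ with respect to $s$. Over each resulting open interval, the curve consists of disjoint analytic graphs. Each band between them lies entirely inside or outside the epigraph, so $v_B$ is one of these graphs. Implicit differentiation gives
$$v_B^{(p+1)}=R(t,v_B)\big/\partial_sQ(t,v_B)^{2p+1},$$
with a polynomial $R$ of degree $O(pd)$. Each irreducible factor of $Q$ either divides $R$ or has finitely many common zeros with it. By Bézout's theorem, $O(pd^2)$ further cuts make $v_B^{(p)}$ monotone between consecutive cuts.

Collect the cuts for all $B$, and add the endpoints of $J$. This gives $(\ell/\delta)^{O(k^2)}$ cuts.

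*Step 4: approximation.* Let $t$ have distance at least $a$ from all cuts. By monotonicity and the mean value theorem, $v_B^{(p)}(t)$ lies between the forward and the backward $p$-th difference quotient of $v_B$ at $t$, for any step below $a/p$. Hence $|v_B^{(p)}(t)|\le3(2p/a)^p$. Consider an interval of length at most $a/11$ at distance $a$ from the cuts. There, the Taylor polynomial $T_B$ of $v_B$ of degree $p-1$ has error at most
$$3\,(2p/11)^p/p!\le3(2e/11)^p\le\xi.$$
By (6), $(T_B-T_0)/\zeta$ is within $12\xi/\zeta+\zeta/\varepsilon\le2\varepsilon^9$ of $B\bullet X(t)$. Since $\mathcal B$ has at most $1/\varepsilon$ elements, the polynomial $\zeta^{-1}\sum_{B\in\mathcal B}(T_B-T_0)B$ is within $\varepsilon^7$ of $X(t)$.

Between consecutive cuts, $O(\ell)$ such intervals cover everything except two end intervals of length at most $\varepsilon^{16}$. On these we use a constant. This suffices because (3) and strong convexity give $|X(t)-X(t')|^2\le4|t-t'|/\varepsilon$. □

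The algorithm computes neither the charts nor the cuts. It only needs to test a candidate on a whole interval, for which a single random block of vectors is enough.

**Lemma 4.** *Assume (N). Let $\tilde X(t)$ be a matrix polynomial of degree at most $p$, supported on a given subspace of dimension $(\ell/\delta)^{O(1)}$. Let $J'\subseteq J$ be a closed interval, and suppose that $g_t(\tilde X(t))\le\varepsilon/8$ for at least one $t\in J'$. There is a test with running time $N(\ell\delta^{-1}\log\frac n\beta)^{O(1)}$ and the following properties.*

*(a) It accepts if $\tilde X(t)\in\mathcal S_t$ and $g_t(\tilde X(t))\le\varepsilon/8$ throughout $J'$.*

*(b) It rejects with probability at least $1-\beta$ if $\tilde X(t)\notin\mathcal S_t$ or $g_t(\tilde X(t))>\varepsilon$ for some $t\in J'$.*

*Proof.* Whether a symmetric matrix polynomial is positive semidefinite on an interval can be decided in time polynomial in its order and degree. One applies Sturm sequences to the coefficients of its characteristic polynomial. We first check in this way, inside the given subspace, that $\tilde X(t)\in\mathcal S_t$ on $J'$.

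If so, then $|\tilde X|\le1$ on $J'$. Rescale $J'$ to $[-1,1]$ for a moment. Markov's inequality gives $|\tilde X^{(j)}|\le p^{2j}$. Hence $\tilde X(z)$ is within $\delta/2$ of $\mathcal S_1$ for all complex $z$ within $\delta/(4p^2)$ of the interval. There, $\nabla f(\tilde X(z))-\nabla f(0)$ is holomorphic and has norm at most 2. By the Bernstein ellipse bound [16, Theorem 8.2], a Chebyshev interpolant $\tilde G(t)$ of $\nabla f(\tilde X(t))$ of degree $(\ell/\delta)^{O(1)}$ has error at most $\varepsilon^2$.

Let $\psi(t)=\tilde G(t)\bullet\tilde X(t)$. Then $\psi(t)+t\nu(\tilde G(t))$ is within $2\varepsilon^2$ of the gap. Draw $\Gamma$ and put $K(t)=(4I-\tilde G(t))^q\Gamma$, with $q$ from Lemma 2 for $\xi=\varepsilon^2$. The test accepts if, for all $t\in J'$,
$$\psi(t)\le\tfrac\varepsilon4\qquad\text{and}\qquad K(t)^T\Big(t\tilde G(t)+\big(\tfrac\varepsilon4-\psi(t)\big)I\Big)K(t)\succeq0. \tag{7}$$
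These polynomials have order 1 and $k$, and gradient-vector products compute them within the time bound. Under the hypothesis of (a), the first inequality holds and the middle matrix in (7) is positive semidefinite. This proves (a).

For (b), suppose that $\tilde X$ is feasible and that the gap exceeds $\varepsilon$ somewhere. By continuity it equals $\varepsilon$ at some $t$, which we fix independently of $\Gamma$. If $\nu(\tilde G(t))=0$, then $\psi(t)>\varepsilon/4$ and the test rejects. Otherwise, the quadratic form of the middle matrix is at most $-\varepsilon/2$ on a lowest unit eigenvector of $\tilde G(t)$. By Lemma 1(a), $|\tilde G(t)-G(t)|\le\sqrt{2\varepsilon}+\varepsilon^2\le\delta/4$. So by Lemma 2, with probability at least $1-\beta$ this eigenvector is within $\varepsilon^2$ of the column space of $K(t)$. The middle matrix has norm at most 7, so (7) fails. □

---
**Algorithm 2** PolynomialPath

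**Input:** $f$, $k$, $\delta$, $\varepsilon$ satisfying (N), and a closed interval $J'$, initially $J$
**Output:** a polynomial $\varepsilon$-path on $J'$

All calls to Algorithm 1 use accuracy $\tau=\varepsilon^{15}/2$.

1. If $J'$ has length at most $\varepsilon/4$, run Algorithm 1 at its left endpoint and return the result as a constant piece.
2. Run Algorithm 1 at $p+1$ Chebyshev nodes of $J'$. Let $\hat X(t)$ interpolate the results, and let $\Pi$ project onto the sum of their ranges.
3. Set $\tilde X(t)=(\hat X(t)+\varepsilon^5\Pi)/(1+\varepsilon^2)$.
4. If the test of Lemma 4 accepts, return $\tilde X$. Otherwise recurse on both halves of $J'$.
---

The cost of Algorithm 2 adapts to the path at hand.

**Theorem 3.** *Assume (N). Suppose that some piecewise polynomial function of degree at most $p$ with $P$ pieces is within $\varepsilon^7$ of $X(t)$ on $J$. Then, with probability at least $1-\beta$, Algorithm 2 returns a polynomial $\varepsilon$-path with $O(P\ell)$ pieces in time $NP\,(\ell\delta^{-1}\log\frac n\beta)^{O(1)}$.*

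*Proof.* The recursion has depth at most $\ell+2$, so there are at most $\varepsilon^{-2}$ randomized calls. Give each the failure probability $\beta\varepsilon^2$, and assume that none fails. By strong convexity, every solution returned by Algorithm 1 is within $\varepsilon^7$ of the optimum. All ranks involved are $(\ell/\delta)^{O(1)}\le1/\varepsilon$. By (3), the constant pieces of Step 1 are therefore valid.

Suppose that $|\hat X(t)-X(t)|\le\varepsilon^5$ for some $t$. Then $\tilde X(t)\succeq0$, and $\mathrm{Tr}\tilde X(t)\le(t+2\varepsilon^4)/(1+\varepsilon^2)\le t$ because $t\ge\varepsilon$. Also $\|\tilde X(t)-X(t)\|_*\le2\varepsilon^2$, so (3) bounds the gap by $8\varepsilon^2\le\varepsilon/8$. This applies at the nodes. Hence Lemma 4 can be used, and every accepted piece is valid.

Now let $J'$ lie inside one of the $P$ pieces. The Lebesgue constant of the Chebyshev nodes is $O(\log p)$, so $|\hat X(t)-X(t)|=O(\varepsilon^7\log p)\le\varepsilon^5$ on all of $J'$. The test then accepts. Thus only $O(P)$ intervals are split at each depth. □

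Removing the normalization gives the main result.

**Theorem 4.** *Let $f$ be $(k,\delta)$-regular on $J$, let $0<\varepsilon_0,\beta<\frac12$, and put $L=\log\frac1{\varepsilon_0}+k^2\log\frac k\delta$. There is a polynomial $\varepsilon_0$-path with*
$$(L/\delta)^{O(k^2)}$$
*pieces. Each piece has degree $O(L)$ and is supported on a subspace of dimension $(L/\delta)^{O(1)}$. Such a path can be computed with probability at least $1-\beta$ in time*
$$N\cdot(L/\delta)^{O(k^2)}\cdot\big(\log\tfrac n\beta\big)^{O(1)}.$$

*Proof.* Let $\ell=\lceil cL\rceil$ and $\varepsilon=2^{-\ell}$, for an absolute constant $c$. Since $L\ge k^2$,
$$k^2\log\frac{4\ell}\delta\le k^2\log(8c)+k^2\log\frac L{k^2}+k^2\log\frac{k^2}\delta\le(\log(8c)+3)L.$$
For large $c$ we thus have $(4\ell/\delta)^{Ck^2}\le1/\varepsilon$ and $4\varepsilon\le\varepsilon_0$.

For $t\le\varepsilon$ we use $X=0$, whose gap is at most $\varepsilon$. On the rest of $J$ we use the $\varepsilon$-strongly convex function
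$$\hat f(X)=\tfrac12\big(f(X)-f(0)+\varepsilon X\bullet X\big).$$
Its minimizer has primal error at most $\varepsilon$ for $f$. By Lemma 1(a), twice its gradient at the minimizer is within $\sqrt{2\varepsilon}+2\varepsilon\le\delta/4$ of $G(t)$. By Lemma 1(d), $\hat f$ is $(k,\delta/4)$-regular, and so it satisfies (N). Theorems 2 and 3 give a polynomial $\varepsilon$-path for $\hat f$. The two gaps are related by $g_t\le2\hat g_t+2\varepsilon\le\varepsilon_0$. □

*Remark 1.* If $f$ is also $\eta$-strongly convex, then a gap of $\eta\varepsilon^2/2$ implies Frobenius distance at most $\varepsilon$ from the exact solution. Theorem 4 then approximates the exact path uniformly, with a dependence on $1/\eta$ that is only polylogarithmic. Along the computed path, a squared validation error is a univariate polynomial on each piece and can be minimized globally.

## 5 Applications

### 5.1 Nuclear norm regularized least squares

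Let $F(X)=\frac12|\mathcal A(X)-y|^2$ on $\mathbb R^{n_1\times n_2}$, where $\mathcal A$ is linear and $|\mathcal A(X)|\le|X|$. Consider
$$\min\{F(X)\ :\ \|X\|_*\le t/2\}. \tag{8}$$
As in [8], this is Problem (2) with $n=n_1+n_2$, where $f$ applies $F$ to the off-diagonal block. For matrix completion, $y=Y_\Omega$ and $N=|\Omega|+n$.

Let $R(t)$ be the gradient of $F$ at an optimum, and let $\lambda(t)=\|R(t)\|$. The solutions of (8) minimize $F(X)+\lambda(t)\|X\|_*$, so $\lambda(t)$ is the penalty that belongs to $t$. It is nonincreasing in $t$.

**Corollary 1.** *Let $y\ne0$, $\rho\ge2$ and $0<\varepsilon<\frac12$, and suppose that $\lambda(t_{\max})\ge|y|/\rho$. Then Problem (8) has a polynomial $\varepsilon|y|^2$-path on $[0,t_{\max}]$ of size $(\rho\log\frac1\varepsilon)^{O(\rho^4)}$. It can be computed with high probability in time $\tilde O(N)\cdot(\rho\log\frac1\varepsilon)^{O(\rho^4)}$.*

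*Proof.* Scale so that $|y|=1$. Comparison with $X=0$ gives $|R(t)|\le1$ and $t\lambda(t)\le1$, so $t_{\max}\le\rho$. The quadratic function $f(\rho X)/\rho^2$ satisfies the first two conditions of Definition 1, and its parameter range lies in $[0,1]$.

The nonzero eigenvalues of its optimal gradient are $\pm\sigma_i/(2\rho)$, where the $\sigma_i$ are the singular values of $R(t)$. A slack eigenvalue below $1/(4\rho^2)$ thus requires $\sigma_i>\lambda(t)-\frac1{2\rho}\ge\frac1{2\rho}$. Since $|R(t)|\le1$, there are at most $4\rho^2$ such values. Apply Theorem 4 with $k=\lfloor4\rho^2\rfloor$, $\delta=1/(4\rho^2)$ and $\varepsilon_0=\varepsilon/\rho^2$. □

### 5.2 A lower bound for matrix completion

The exponent in Theorem 4 comes from the number of entries of the block $A$. We now build instances in which a constant fraction of these entries form a chain. Each entry oscillates $D$ times while its predecessor makes one sweep.

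Fix a positive multiple $k$ of 4, and let $m=k^2/4-1$ and $h=1/(2k)$. Let $D\ge2$ be an integer. In this subsection, constants in $O(\cdot)$ may depend on $k$. We call a positive number *moderate* if it and its inverse are at most $D^{O(D)}$.

For $\lambda\in[1,\frac32]$, $i=0,\dots,D$ and $z\in[-1,1]$, put
$$\kappa=2-\lambda,\qquad s_i=4m(D+1)+i,\qquad\sigma_i=\kappa+\lambda s_i,\qquad\varphi_i(z)=\frac{\sigma_i}{\sigma_i^2-\kappa^2z^2}.$$
Given reals $q_{ji}$ and $\gamma>0$, define for $x\in[-1,1]^m$, with $x_0=0$,
$$\Psi_\lambda(x)=\sum_{j=1}^m\gamma^jE_j(x_{j-1},x_j),\qquad E_j(z,z')=\lambda\sum_{i=0}^D\varphi_i(z)\Big(q_{ji}-\frac\kappa\lambda z'\Big)^2.$$

**Lemma 5.** *There are numbers $q_{ji}$ with $|q_{ji}|\le D^{O(D)}$, a moderate $\gamma\le\frac12$, and $D^{m-1}+1$ increasing values of $\lambda$ in $[1,\frac32]$, labeled alternately by $0$ and $h$, with the following property. If $\lambda$ is one of these values and $x\in[-1,1]^m$ satisfies*
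$$\Psi_\lambda(x)\le\Psi_\lambda(x')+\gamma^{m+1}\quad\text{for all }x'\in[-2h,2h]^m, \tag{9}$$
*then $x_m$ is within $h/10$ of the label of $\lambda$.*

*Proof.* The function $E_j(z,\cdot)$ is a convex quadratic with minimizer
$$\mu_j(z,\lambda)=\frac\lambda\kappa\cdot\frac{\sum_iq_{ji}\varphi_i(z)}{\sum_i\varphi_i(z)}.$$
By partial fractions, $\sum_iq_{ji}\varphi_i(z)\cdot\prod_i(\sigma_i^2-z^2)$ at $\lambda=1$ can be any polynomial of degree at most $D$ in $z^2$. For $j\ge2$, choose it so that $\mu_j(z,1)$ is alternately $-h$ and $2h$ at $z=0,\frac hD,\frac{2h}D,\dots,h$. Lagrange's formula and evaluation at $z^2=\sigma_i^2$ give $|q_{ji}|\le D^{O(D)}$. So there is a moderate $\tau\le\frac12$ such that these values remain alternately below $0$ and above $h$ for all $\lambda\in[1,1+\tau]$.

For $j=1$, let $q_{10}=b(1+s_0)$ and $q_{11}=-b(1+s_1)$, and let the other $q_{1i}$ be zero. Then $\mu_1(0,1)=0$. At $\lambda=1+\tau$ we have $(1+s_i)\varphi_i(0)=\big(1+\tau\frac{s_i-1}{s_i+1}\big)^{-1}$, and the values for $i=0$ and $i=1$ differ by a moderate amount. Hence a moderate $b$ gives $\mu_1(0,1+\tau)=h$.

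Let $x_0^*=0$ and $x_j^*(\lambda)=\mu_j(x_{j-1}^*(\lambda),\lambda)$, wherever $x^*_{j-1}(\lambda)\in[0,h]$. Call an interval in $[1,1+\tau]$ a *sweep of level $j$* if $x_1^*,\dots,x_j^*$ stay in $[0,h]$ on it and $x_j^*$ takes the values $0$ and $h$ at its ends. There is a sweep of level 1. By the intermediate value theorem, each sweep of level $j-1$ contains $D$ sweeps of level $j$ with disjoint interiors. From the endpoints of the $D^{m-1}$ sweeps of level $m$ we select the required values, and we label them by $x_m^*$.

Choose a moderate $K\ge1$ such that, for all $z,z'\in[-1,1]$ and all $\lambda$, the following hold: $E_j\le K$, the function $\mu_j$ is $K$-Lipschitz in $z$, and the leading coefficient of $E_j(z,\cdot)$ is at least $1/K$. Define $\gamma$ by $(3K)^m\sqrt\gamma=h/10$.

We show by induction that (9) implies $|x_j-x_j^*|\le(3K)^j\sqrt\gamma$. By the induction hypothesis,
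$$x'=(x_1,\dots,x_{j-1},\mu_j(x_{j-1},\lambda),0,\dots,0)$$
lies in $[-2h,2h]^m$. The first $j-1$ terms of $\Psi_\lambda$ agree at $x$ and $x'$. So (9) gives
$$\frac{\gamma^j}K\big(x_j-\mu_j(x_{j-1},\lambda)\big)^2\le K\sum_{l>j}\gamma^l+\gamma^{m+1}\le3K\gamma^{j+1}.$$
Thus $|x_j-x_j^*|\le K|x_{j-1}-x_{j-1}^*|+2K\sqrt\gamma\le(3K)^j\sqrt\gamma$. □

**Theorem 5.** *For $k$, $m$ and $D$ as above, there is a matrix completion instance with $|Y_\Omega|\le2\sqrt k+1$, a value $t_{\max}$ with $\lambda(t_{\max})\ge1$, and an accuracy $\varepsilon=D^{-O(D)}$, such that the following holds. Along every path of feasible solutions of (8) on $[0,t_{\max}]$ with primal error at most $\varepsilon$, one fixed entry passes from one side of $h/4$ to the other at least $D^{m-1}$ times.*

*Proof.* We realize $\Psi_\lambda$ by an instance of Problem (1). By [15], twice the objective of (1) at $X$ is the minimum of
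$$\sum_{(i,e)\in\Omega}(u_i\cdot v_e-Y_{ie})^2+\lambda\sum_i|u_i|^2+\lambda\sum_e|v_e|^2 \tag{10}$$
over all factorizations $X_{ie}=u_i\cdot v_e$ by vectors of any dimension.

*The instance.* Let $a_0,a_1,\dots,a_{m+1}$ be an Euler tour of the complete bipartite graph $K_{k/2,k/2}$. Call the pairs $\{a_j,a_{j+1}\}$ for $j=1,\dots,m$ *free*, and all other pairs of distinct vertices *pinned*. The pair $\{a_0,a_1\}$ and all pairs $\{a_{j-1},a_{j+1}\}$ are pinned. Let $A(x)$ be the symmetric $k\times k$ matrix with unit diagonal, with $x_j$ on the $j$-th free pair, and with zeros on the pinned pairs.

There is one *core row* for each vertex. Each column $e$ is attached to one vertex $a$ with a weight $w_e>0$, and we observe $Y_{ae}=2w_e$.

For each $j=1,\dots,m$ and $i=0,\dots,D$ there is a *gadget row* with three columns of its own. These are attached to $a_{j-1},a_j,a_{j+1}$, with weights $s_i^{-1/2},s_i^{-1/2},\omega$. The observations of the gadget row in these columns are
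$$y_{ji}=\sqrt{\eta\gamma^j}\,\big(0,\ s_i^{-1/2}q_{ji},\ 1/\omega\big).$$
The small numbers $\omega\le s_D^{-1/2}$ and $\eta$ are chosen below.

Finally, each vertex has a *main column*, whose weight makes the squared weights at that vertex sum to 1. This weight is at least $\sqrt3/2$. For each pinned pair $\{a,b\}$, we observe 0 in row $a$ and the main column of $b$.

Write $\sum_{j,i}|y_{ji}|^2=\eta M$, where $M$ does not depend on $\eta$. Then $|Y_\Omega|^2=4k+\eta M$.

*The core.* Completing squares, the terms of (10) that involve no gadget row sum to
$$k(4-\kappa^2)+\sum_a\sum_{e\text{ at }a}\Big((u_a\cdot v_e-\kappa w_e)^2+\lambda|v_e-w_eu_a|^2\Big)+\sum_{\{a,b\}\text{ pinned}}(u_a\cdot v_{\mathrm{main}(b)})^2. \tag{11}$$
Call a configuration *ideal with parameter $x$* if $v_e=w_eu_a$ for all columns and the $u_a$ have Gram matrix $\kappa A(x)$. Ideal configurations attain the minimum $k(4-\kappa^2)$. By diagonal dominance, they exist for all $x\in[-2h,2h]^m$.

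Conversely, suppose that (11) exceeds its minimum by at most $\chi^2\le1$. Then $|v_e-w_eu_a|\le\chi$. The main columns give $|u_a|^2=\kappa+O(\chi)$, and $u_a\cdot u_b=O(\chi)$ for pinned pairs. So the Gram matrix of the $u_a$ is within $O(\chi)$ of some $\kappa A(x)$. Dividing $x$ by $1+O(\chi)$ makes $A(x)\succeq0$. Thus all inner products among the $u_a$ and $v_e$ are within $O(\chi)$ of those of an ideal configuration, with a parameter $x\in[-1,1]^m$.

*The gadgets.* Minimizing over the vector of a gadget row is a ridge regression. Its value is $\lambda\,y_{ji}^T(\lambda I+V)^{-1}y_{ji}$, where $V$ is the Gram matrix of the three column vectors. This value lies in $[0,|y_{ji}|^2]$, and it is $O(|y_{ji}|^2)$-Lipschitz in $V\succeq0$.

Take an ideal configuration, and write $a,b,c$ for $a_{j-1},a_j,a_{j+1}$. The value divided by $\eta\gamma^j$ is
$$\omega^{-2}+\min_u\Big(\lambda|u|^2-2u\cdot u_c+\frac{(u\cdot u_a)^2+(u\cdot u_b-q_{ji})^2}{s_i}+\omega^2(u\cdot u_c)^2\Big).$$
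Dropping the last term lowers the minimum by at most $\omega^2D^{O(D)}$. After dropping it, substitute $u=u'+u_c/\lambda$, and use $u_a\cdot u_c=0$, $u_a\cdot u_b=\kappa x_{j-1}$ and $u_b\cdot u_c=\kappa x_j$. The ridge formula for two columns shows that the minimum is
$$-\frac\kappa\lambda+\lambda\varphi_i(x_{j-1})\Big(q_{ji}-\frac\kappa\lambda x_j\Big)^2.$$
Hence the best value of (10) at an ideal configuration is $c_\lambda+\eta\Psi_\lambda(x)$, up to an error $\eta\omega^2D^{O(D)}$. Here $c_\lambda$ does not depend on $x$.

*Near optimal solutions.* Let $\varepsilon=\eta\gamma^{m+1}/8$. Let $X$ have error at most $\varepsilon$ in (1), and factor it optimally in (10). The optimum of (10) is at most $k(4-\kappa^2)+\eta M$, so we may take $\chi^2=\eta(M+1)$ above. Let $x$ be the resulting parameter. Comparing $X$ with an ideal configuration with parameter $x'\in[-2h,2h]^m$ gives
$$\Psi_\lambda(x)\le\Psi_\lambda(x')+\omega^2D^{O(D)}+O(M\chi)+\gamma^{m+1}/4.$$
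Choose first $\omega$ and then $\eta$, both moderate and small enough that (9) follows and $\chi\le1$. Then $\varepsilon$ is moderate and $|Y_\Omega|\le2\sqrt k+1$.

Consider the entry of $X$ in row $a_m$ and the main column $e$ of $a_{m+1}$. It equals $\kappa w_ex_m+O(\chi)$, where $0.43\le\kappa w_e\le1$. We take $\eta$ small enough that the error term is at most $h/10$. By Lemma 5, the entry is then below $h/4$ at the values $\lambda$ with label $0$, and above $h/4$ at those with label $h$.

Finally, for each labeled $\lambda$, let $t$ be twice the nuclear norm of an optimal solution of (1). A feasible solution of (8) at $t$ with primal error at most $\varepsilon$ has error at most $\varepsilon$ in (1). These values $t$ are monotone in $\lambda$ and satisfy $\lambda(t)=\lambda\ge1$. Let $t_{\max}$ be the largest of them. □

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds for every fixed $\rho\ge5$ and all sufficiently small $\varepsilon$. Over all matrix completion instances of any size with $\lambda(t_{\max})\ge|Y_\Omega|/\rho$, the worst-case size of a smallest polynomial $\varepsilon|Y_\Omega|^2$-path on $[0,t_{\max}]$ lies between*
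$$\left(\log\tfrac1\varepsilon\right)^{c_1\rho^4}\quad\text{and}\quad\left(\log\tfrac1\varepsilon\right)^{c_2\rho^4}.$$

*Proof.* The upper bound is Corollary 1. For the lower bound, let $k$ be the largest multiple of 4 with $2\sqrt k+1\le\rho$. Apply Theorem 5 with $D$ of order $\log\frac1\varepsilon/\log\log\frac1\varepsilon$. An entry of a piecewise polynomial path changes sides of a threshold fewer times than the size of the path. The size is therefore at least $D^{k^2/4-2}$, and $k^2/4-2$ is at least an absolute constant times $\rho^4$. □

By the proof of Corollary 1, these instances are regular after scaling, with a number of small slack eigenvalues that is at most an absolute constant times $k$. So the exponent in Theorem 4 is optimal up to a constant factor.

## 6 Conclusion

For $(k,\delta)$-regular objectives with fixed $k$ and $\delta$, the whole solution path over the growing spectrahedron has a piecewise polynomial approximation of dimension-free, polylogarithmic size. It can be computed in near linear time. For matrix completion with penalties at least $|Y_\Omega|/\rho$, no further assumption is needed, and the optimal exponent is of order $\rho^4$.

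The guarantees are near linear only for fixed $k$ and $\delta$, or for fixed $\rho$. For sparse samples of large matrices, useful penalties can correspond to values of $\rho$ that grow with the dimension. By Theorem 3, the cost per piece is polynomial in $k$ and $1/\delta$, and the exponential dependence on $k$ enters only through the complexity of the path. It remains open to find natural conditions on the data under which this complexity is polynomial in $k$ and still independent of the matrix size.
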